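# Admissible anchors in Browder's theorem for monotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a maximal monotone operator $A$ in a Banach space, we study the implicit scheme $x_n=(1-\beta_n)u+\beta_n(J+\lambda_nA)^{-1}Jx_n$, where $0<\beta_n<1$, $\beta_n\to1$, and $\inf_n\lambda_n>0$. In a smooth, strictly convex, and reflexive space with the Kadec-Klee property, it defines a unique, strongly convergent sequence for every $A$ having a zero if and only if the anchor $u$ is $0$ or spans an $\ell^2$-summand. In a uniformly convex and uniformly smooth space, its solution sets are nonempty and compact for all operators and parameters if and only if $\langle u,J(\cdot)\rangle$ is weakly sequentially continuous. In such a space, the scheme is solvable for a generic anchor whenever $A$ is the subdifferential of a convex function having a minimizer. In contrast, in $L^p[0,1]$ with $1<p<\infty$ and $p\neq2$, for any given parameter sequences we construct a single operator for which every nonzero anchor makes infinitely many steps unsolvable.

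**MSC:** 47H05; 47H10; 47J25; 46C15

**Keywords:** Banach space; Browder's theorem; duality mapping; fixed point; mapping of firmly nonexpansive type; monotone operator

## 1 Introduction

A basic way of selecting a solution of a nonlinear problem is to pull the problem slightly toward a prescribed point, called the anchor. Browder's theorem [1] is the model result. If $T$ is a nonexpansive self-mapping of a bounded closed convex subset $C$ of a Hilbert space and $u\in C$, then

$$x=(1-\beta)u+\beta Tx \tag{1.1}$$

has a unique solution for each $\beta\in(0,1)$. As $\beta\to1$, this solution converges strongly to the fixed point of $T$ nearest to $u$. Reich [2] proved strong convergence for accretive operators in uniformly smooth spaces, again for every anchor.

For monotone operators in Banach spaces, the relevant mappings are those of firmly nonexpansive type [3]. Kohsaka and Takahashi [4] established Browder's theorem for this class when $u=0$. Kohsaka [5] then treated the case $u=0$ of the scheme

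$$x_n=(1-\beta_n)u+\beta_n(J+\lambda_nA)^{-1}Jx_n, \tag{1.2}$$

where $A\colon X\to2^{X^*}$ is maximal monotone and $J$ is the normalized duality mapping. In his theorem, $X$ is strictly convex and reflexive, with the Kadec-Klee property and a uniformly Gâteaux differentiable norm, the domain $\mathrm D(A)$ is bounded with $0\in\overline{\mathrm D(A)}$, $\inf_n\lambda_n>0$, and $\beta_n\to1$. The conclusion is that $\{x_n\}$ is uniquely defined and converges strongly to the zero of $A$ of least norm. Related implicit schemes for Bregman distances appear in [6, 7].

The origin is special in [4, 5] because $J(\beta x)=\beta Jx$, so that $\beta T$ is again of firmly nonexpansive type. For other anchors one could average $Ju$ and $JTx$ in the dual space. However, the resulting point of $X$ need not belong to $C$, and this tells us nothing about (1.1).

We determine here the anchors at which Browder's theorem holds, and what remains of it at the others.

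- The conclusion of [5] holds at $u$ for all operators having a zero exactly when $u=0$ or $\mathbb Ru$ is an $\ell^2$-summand of $X$ (Theorem 3.1, for smooth, strictly convex, and reflexive spaces with the Kadec-Klee property). Browder's theorem for mappings of firmly nonexpansive type therefore characterizes Hilbert spaces.
- The equations always have nonempty compact solution sets exactly when $\langle u,J(\cdot)\rangle$ is weakly sequentially continuous (Theorem 4.1, for uniformly convex and uniformly smooth spaces). Weak sequential continuity of $J$ is assumed for the proximal point method in [8] and avoided in [5]. It returns when the anchor is allowed to move.
- In $L^p[0,1]$ with $p\neq2$, and for any given parameter sequences, there is one operator satisfying all the hypotheses of [5] for which the origin is the only anchor that makes (1.2) solvable for all large $n$. The same happens for arbitrarily small smooth perturbations of the norm of $\ell^2$ (Theorem 5.1).

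The last result rests on a theorem of Lin and Sternfeld [9]. We use it to build a monotone set that excludes a whole ball of anchors. The homogeneity of $J$ then lets us place countably many such sets, at different scales, in one monotone graph.

Section 2 collects the tools, and Sections 3, 4, and 5 prove the three results above. Section 6 compares the two applications considered in [5]. For a solvable convex minimization problem in a uniformly convex and uniformly smooth space, a generic anchor makes every step solvable. For a variational inequality in $L^p[0,1]$ with $p\ne2$, a prescribed nonzero anchor can make every step unsolvable.

## 2 Preliminaries

In what follows, $X$ is a smooth, strictly convex, and reflexive real Banach space. We fix sequences $\{\beta_n\}$ in $(0,1)$ and $\{\lambda_n\}$ in $(0,\infty)$ such that $\beta_n\to1$ and $\inf_n\lambda_n>0$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The Kadec-Klee property means that $x_k\rightharpoonup x$ and $\|x_k\|\to\|x\|$ imply $x_k\to x$. Uniformly convex spaces have it.

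The mapping $J$ is the Gâteaux derivative of $\|\cdot\|^2/2$. It is a strictly monotone, norm-to-weak continuous bijection of $X$ onto $X^*$, and it commutes with real scalars. If $X$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets. If $X$ is uniformly convex, then $J^{-1}$ is continuous; see [10]. We put

$$\psi_u(y)=\langle u,Jy\rangle,\qquad \phi(u,y)=\|u\|^2-2\psi_u(y)+\|y\|^2 .$$

For a nonempty closed convex set $C$, we write $P_C$ for the metric projection and $N_C$ for the normal cone operator. Thus $J(x-P_Cx)\in N_C(P_Cx)$. A mapping $T\colon C\to X$ is of firmly nonexpansive type if

$$\langle Tx-Ty,JTx-JTy\rangle\le\langle Tx-Ty,Jx-Jy\rangle\qquad(x,y\in C).$$

We identify operators with their graphs and use the following standard facts.

**Lemma 2.1** ([3], [11], [12, Chapter 32]) *Let $A$ be maximal monotone, $C$ a nonempty closed convex set, and $\lambda>0$.*

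(i) *The mapping $(J+\lambda A)^{-1}\colon X^*\to X$ is single-valued and everywhere defined. The resolvent $Q_\lambda=(J+\lambda A)^{-1}J$ is of firmly nonexpansive type.*

(ii) *If $\mathrm D(A)$ is bounded, then $A$ is surjective.*

(iii) *If $\mathrm D(A)$ meets the interior of $C$, then $A+N_C$ is maximal monotone.*

(iv) *If $B\colon C\to X^*$ is continuous and monotone, then $B+N_C$ is maximal monotone.*

(v) *A monotone operator with domain in $C$ has a maximal monotone extension with domain in $C$.*

**Lemma 2.2** ([9]) *If a convex subset $D$ of a normed space is not totally bounded, then there is a Lipschitz mapping $R\colon D\to D$ such that $\inf_{y\in D}\|y-Ry\|>0$.*

For $\beta\in(0,1)$ we always write $s=(1-\beta)/\beta$, and likewise $s_n=(1-\beta_n)/\beta_n$. By the homogeneity of $J$, the solutions of

$$x=(1-\beta)u+\beta Q_\lambda x \tag{2.1}$$

are exactly the points $x=(1-\beta)u+\beta y$ for which

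$$\beta J(y+su)-Jy\in\lambda Ay. \tag{2.2}$$

The left side of (2.2) equals $-\frac{1-\beta}{2}\nabla\phi_\beta(y)$, where

$$\phi_\beta(y)=\|u\|^2+\frac{\|y\|^2-\beta\|y+su\|^2}{1-\beta}
=\|u\|^2-2\int_0^1\psi_u(y+rsu)\,dr+\|y\|^2. \tag{2.3}$$

**Lemma 2.3** *For all $y\in X$,*

$$(\|y\|-\|u\|)^2-s\|u\|^2\le\phi_\beta(y)\le\phi(u,y).$$

*As $\beta\to1$, we have $\phi_\beta\to\phi(u,\cdot)$ uniformly on compact sets. If $X$ is uniformly smooth, the convergence is uniform on bounded sets.*

*Proof* For $r\geq0$ we have $\psi_u(y)\le\psi_u(y+rsu)\le\|u\|(\|y\|+rs\|u\|)$, which gives the inequalities. The remaining assertions follow from (2.3), since $\psi_u$ is continuous, and is uniformly continuous on bounded sets when $X$ is uniformly smooth. □

## 3 Strong convergence of the anchored sequence

We call $u\in X$ *Euclidean* if $u=0$ or if $\mathbb Ru$ is an $\ell^2$-summand. The latter means that $X=Y\oplus\mathbb Ru$ for a subspace $Y$ such that

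$$\|v+ru\|^2=\|v\|^2+r^2\|u\|^2\qquad(v\in Y,\ r\in\mathbb R). \tag{3.1}$$

**Theorem 3.1** *Let $X$ be a smooth, strictly convex, and reflexive real Banach space with the Kadec-Klee property, and let $u\in X$. Then the following are equivalent:*

(i) *$u$ is Euclidean;*

(ii) *for every maximal monotone $A$ with $A^{-1}0\ne\emptyset$, equation (1.2) has a unique solution $x_n$ for each $n$, and $x_n\to P_{A^{-1}0}(u)$;*

(iii) *whenever $A=N_D$ for a compact line segment $D$, equation (1.2) has at most one solution for infinitely many $n$;*

(iv) *whenever $A=N_D$ for a compact line segment $D$, every sequence satisfying (1.2) for all large $n$ converges weakly.*

We first prove a lemma. A function is called quasiconvex if its sublevel sets are convex.

**Lemma 3.2** *If $\phi(u,\cdot)$ is quasiconvex, then $u$ is Euclidean.*

*Proof* Let $u\ne0$ and $\psi=\psi_u$. For each $\varepsilon>0$, the function

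$$y\mapsto\frac{\phi(u,\varepsilon y)-\|u\|^2}{2\varepsilon}=-\psi(y)+\frac\varepsilon2\|y\|^2$$

is quasiconvex. Hence so is the pointwise limit $-\psi$. Since $\psi$ is odd, $\psi$ is quasiconvex too. The set $Y=\psi^{-1}(0)$ is therefore convex and invariant under real scalars, so it is a subspace. For each $y$, we have $y+ru\in Y$ when $r$ minimizes $\|y+ru\|^2$. As $\psi(u)>0$, it follows that $X=Y\oplus\mathbb Ru$.

Let $w\in u+Y$. The strict monotonicity of $J$ gives $\psi(w)>\psi(w-u)=0$. Thus the closed convex set $\{\psi\le\psi(w)\}$ contains $w$ and $Y$, and hence it contains $w+Y=u+Y$. Since $w$ is arbitrary, $\psi$ is constant on $u+Y$. By homogeneity, $\psi(v+ru)=r\|u\|^2$ for $v\in Y$ and $r\in\mathbb R$. Integration in $r$ yields (3.1). □

*The proof of Theorem 3.1* Suppose (i). For each $r$, the function $y\mapsto\|y+ru\|^2-\|y\|^2$ is affine. Its derivative is constant, so $J(y+ru)=Jy+rJu$ for all $y$. Hence, at step $n$, inclusion (2.2) reads

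$$J(u-y)=Ju-Jy\in\mu_nAy,\qquad \mu_n=\frac{\lambda_n}{1-\beta_n}\to\infty .$$

Its unique solution is $y_n=Q_{\mu_n}u$.

We finish by the classical regularization argument [13]. For $z\in A^{-1}0$, monotonicity gives $\langle y_n-z,J(u-y_n)\rangle\ge0$, whence $\|u-y_n\|\le\|u-z\|$. Since $\mu_n^{-1}J(u-y_n)\to0$, maximality shows that every weak cluster point of $\{y_n\}$ is a zero of $A$. Consequently $y_n\rightharpoonup P_{A^{-1}0}(u)$ and $\|u-y_n\|\to\|u-P_{A^{-1}0}(u)\|$. The Kadec-Klee property gives strong convergence of $\{y_n\}$, and $x_n-y_n\to0$. This proves (ii).

Clearly (ii) implies (iii) and (iv). We now suppose that $u$ is not Euclidean and show that both (iii) and (iv) fail. By Lemma 3.2, there are a segment $D=[z_0,z_1]$, a point $z\in D$, and a number $c$ such that

$$\max\{\phi(u,z_0),\phi(u,z_1)\}<c<\phi(u,z).$$

Choose an open subsegment $V$ containing $z$ such that $\phi(u,\cdot)>c$ on $\overline V$. Then $D\setminus V$ consists of two disjoint compact segments $D_0\ni z_0$ and $D_1\ni z_1$.

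By Lemma 2.3, for all large $n$ we have $\phi_{\beta_n}>c$ on $\overline V$ and $\phi_{\beta_n}(z_i)<c$. A minimizer $y_n^i$ of $\phi_{\beta_n}$ on $D_i$ thus lies outside $\overline V$, so it is a local minimizer on $D$. Therefore $-\nabla\phi_{\beta_n}(y_n^i)\in N_D(y_n^i)$, which is (2.2) for $A=N_D$. We obtain two distinct solutions of (1.2) for all large $n$, so (iii) fails. Choosing $i$ according to the parity of $n$, we obtain a sequence of solutions with cluster points in both $D_0$ and $D_1$. So (iv) fails. □

**Corollary 3.3** *A smooth, strictly convex, and reflexive real Banach space is a Hilbert space if and only if (1.1) has at most one solution whenever $C$ is bounded, closed, and convex, $T\colon C\to C$ is of firmly nonexpansive type, $u\in C$, and $\beta\in(0,1)$.*

*Proof* In a Hilbert space, $(1-\beta)u+\beta T$ is a strict contraction. If $X$ is not a Hilbert space, then some $u$ is not Euclidean, because (3.1) implies the parallelogram law for all pairs $(y,u)$. The last part of the preceding proof does not use the Kadec-Klee property. Take the segment $D$ found there, and restrict the resolvent of $N_D$ to a closed ball containing $u$ and $D$. □

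## 4 Existence of the anchored sequence

Solvability holds for a larger class of anchors.

**Theorem 4.1** *Let $X$ be uniformly convex and uniformly smooth, and let $u\in X$. Then the following are equivalent:*

(i) *$\psi_u$ is weakly sequentially continuous;*

(ii) *for every maximal monotone $A$, every $\beta\in(0,1)$, and every $\lambda>0$, the set of solutions of (2.1) is nonempty and compact.*

*If (i) fails, then (ii) fails for an operator with bounded domain.*

The next lemma will also be used in Section 6.

**Lemma 4.2** *If $\psi_u$ is not weakly sequentially continuous, then there are $y\in X$, $c>0$, and $w_k\rightharpoonup0$ such that $\phi(u,y+w_k)\le\phi(u,y)-2c$ for all $k$.*

*Proof* Since $\psi_u$ is odd, we can find $z_k\rightharpoonup z$ and $\gamma>0$ with $\psi_u(z_k)\ge\psi_u(z)+\gamma$ for all $k$. Then

$$\phi(u,\varepsilon z_k)-\phi(u,\varepsilon z)\le-2\varepsilon\gamma+\varepsilon^2\|z_k\|^2 .$$

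Take $y=\varepsilon z$ and $w_k=\varepsilon(z_k-z)$ for a small $\varepsilon>0$. □

*The proof of Theorem 4.1* Suppose (i), and put

$$g(y)=\tfrac12\bigl(\|y+su\|^2-\|y\|^2\bigr)=s\int_0^1\psi_u(y+rsu)\,dr .$$

By dominated convergence, $g$ is weakly sequentially continuous. Its derivative $Gy=J(y+su)-Jy$ is uniformly continuous on bounded sets.

A classical argument [14] shows that $y_k\rightharpoonup y$ implies $Gy_k\to Gy$. Given any subsequence, choose unit vectors $v_k$ with $\langle v_k,Gy_k-Gy\rangle=\|Gy_k-Gy\|$, and pass to a further subsequence along which $v_k$ converges weakly. For $\tau\in(0,1)$,

$$\|Gy_k-Gy\|\le\frac{g(y_k+\tau v_k)-g(y_k)}{\tau}-\frac{g(y+\tau v_k)-g(y)}{\tau}+\omega(\tau),$$

where $\omega$ is independent of $k$ and $\omega(\tau)\to0$ as $\tau\to0$. The two quotients have the same limit as $k\to\infty$, and the claim follows.

Set $\mu=\lambda/(1-\beta)$. Inclusion (2.2) is equivalent to

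$$y=\Phi y:=(J+\mu A)^{-1}(s^{-1}Gy).$$

If $z$ and $z'$ are the images of $\xi$ and $\xi'$ under $(J+\mu A)^{-1}$, then

$$(\|z\|-\|z'\|)^2\le\langle z-z',Jz-Jz'\rangle\le\|z-z'\|\,\|\xi-\xi'\|.$$

Hence $(J+\mu A)^{-1}$ has at most linear growth and, by uniform convexity, is continuous. So $\Phi$ is continuous and maps bounded sets to relatively compact sets.

The homogeneity of $J$ and its uniform continuity on bounded sets give $\|Gy\|=o(\|y\|)$ as $\|y\|\to\infty$. Thus $\Phi$ maps a large closed ball into itself and has no fixed point outside it. By Schauder's theorem its fixed point set is nonempty, and this set is compact. This proves (ii).

Suppose that (i) fails, and take $y$, $c$, and $w_k$ from Lemma 4.2. By Lemma 2.3, we can fix $\beta$ so close to $1$ that $\phi_\beta(y+w_k)\le\phi_\beta(y)-c$ for all $k$. The mean value theorem gives points $y_k=y+r_kw_k$, with $0<r_k<1$, such that

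$$\langle w_k,\nabla\phi_\beta(y_k)\rangle\le-c .$$

Since $\nabla\phi_\beta$ is continuous and $w_k\rightharpoonup0$, we have $\inf_kr_k>0$. Put $a_k=\beta J(y_k+su)-Jy_k$. Then $\{a_k\}$ is bounded, $y_k\rightharpoonup y$, and $\langle y_k-y,a_k\rangle\ge2\gamma$ for some $\gamma>0$. In particular, $\{y_k\}$ has no strongly convergent subsequence.

We may assume that $a_k\rightharpoonup a$. Both $\{y_k-y\}$ and $\{a_k-a\}$ are weakly null, so after passing to a subsequence we have

$$\langle y_k-y,a_k-a\rangle\ge\gamma,\qquad|\langle y_k-y,a_l-a\rangle|\le\gamma\quad(k\ne l).$$

Thus $\{(y_k,a_k):k\in\mathbb N\}$ is monotone. By Lemma 2.1(v), it has a maximal monotone extension $A$ with bounded domain. Every $y_k$ satisfies (2.2) with $\lambda=1$, so the solution set is not compact. □

**Corollary 4.3** *Let $X$ be uniformly convex and uniformly smooth. Then $J$ is weakly sequentially continuous if and only if the solution set of (1.1) is nonempty and compact for all $C$, $T$, $u$, and $\beta$ as in Corollary 3.3.*

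*Proof* Given $T$, extend the monotone set $\{(Tx,Jx-JTx):x\in C\}$ to a maximal monotone operator with domain in $C$. Then $Q_1=T$ on $C$, and every solution of (2.1) lies in $C$. Hence Theorem 4.1 gives one implication. For the other, take the operator $A$ with bounded domain provided by that theorem, and restrict its resolvent to a closed ball containing $u$ and $\mathrm D(A)$. □

Compactness is part of the equivalence in Theorem 4.1. We do not characterize solvability alone, but the next section shows how badly it can fail.

## 5 An operator for which the origin is the only anchor

Let $|\cdot|_2$ be the usual norm of $\ell^2$ and let $q(x)=\sum_{k\ge1}2^{-k}x_k^2$. For small $\varepsilon>0$, we denote by $H_\varepsilon$ the space $\ell^2$ equipped with

$$\|x\|=\bigl(|x|_2^4-\varepsilon q(x)^2\bigr)^{1/4}.$$

Away from the origin, $\|\cdot\|^2/2$ is of class $C^\infty$. By homogeneity, its second derivative differs from the identity by $O(\varepsilon)$, uniformly in $x$. So for small $\varepsilon$ this function is strongly convex with Lipschitz derivative, and $\|\cdot\|$ is a uniformly convex and uniformly smooth norm.

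**Theorem 5.1** *Let $X=L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, or let $X=H_\varepsilon$. Let $\{\beta_n\}\subset(0,1)$ and $\{\lambda_n\}$ satisfy $\beta_n\to1$ and $\inf_n\lambda_n>0$. Then there is a maximal monotone operator $A$ such that:*

(i) *$\mathrm D(A)$ is the closed unit ball and $A^{-1}0=\{0\}$;*

(ii) *for every $u\in X\setminus\{0\}$, there are infinitely many $n$ for which (1.2) has no solution.*

We isolate the geometric fact behind the theorem. For a unit vector $u$, write $Ky=J(y+u)-Jy$. We say that $X$ has *property (N)* if, for every unit vector $u$ and every $\eta>0$, there are a convex set $D\subset X$, a norm $\|\cdot\|_D$ on the span of $D-D$, and $c>0$ such that:

- **(N1)** $\|y-u\|\le\eta$ and $\langle y-z,Ju\rangle=0$ for all $y,z\in D$;
- **(N2)** $D$ is not totally bounded for the metric $\|y-z\|_D$;
- **(N3)** for all $y,z,y',z'\in D$,

$$\|y-z\|_D^2\le\langle y-z,Ky-Kz\rangle,\qquad|\langle y-z,Ky'-Kz'\rangle|\le c\|y-z\|_D\|y'-z'\|_D .$$

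**Lemma 5.2** *The spaces in Theorem 5.1 have property (N).*

*Proof* First let $X=L^p[0,1]$, so that $Jy=\|y\|^{2-p}|y|^{p-1}\operatorname{sgn}y$ for $y\neq0$. The measure $\nu$ with density $|u|^p$ is an atomless probability measure. Let $I=[1/4,1/2]$ if $p>2$, and $I=[2,3]$ if $p<2$. In both cases,

$$2^{2-p}(r+1)^{p-2}-r^{p-2}>0\qquad(r\in I). \tag{5.1}$$

Choose $S\subset\{u\ne0\}$ with $\nu(S)=\theta>0$ small. Let $D$ consist of the products $wu$, where $w=1$ outside $S$, $w$ takes values in $I$ on $S$, and the $\nu$-mean of $w$ over $S$ is the midpoint of $I$. Since $\|wu-u\|\le2\theta^{1/p}$ and $\langle wu,Ju\rangle=\int w\,d\nu$, condition (N1) holds for small $\theta$.

For a bounded function $v$ supported in $S$,

$$\langle vu,K(wu)\rangle=\int_Sv\bigl[b(w)(w+1)^{p-1}-a(w)w^{p-1}\bigr]d\nu ,$$

where $a(w)=\|wu\|^{2-p}$ and $b(w)=\|(w+1)u\|^{2-p}$. As $\theta\to0$, we have $a\to1$ and $b\to2^{2-p}$ uniformly on $D$. Moreover, $a$ and $b$ are Lipschitz for the norm of $L^1(\nu)$, with constants depending only on $p$.

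By (5.1) and the mean value theorem, for small $\theta$ we obtain

$$\langle vu,K(wu)-K(w'u)\rangle=\int_S m\,v\,(w-w')\,d\nu+E .$$

Here the function $m$ lies between two positive constants depending only on $p$, and

$$|E|\le c_p\|v\|_{L^1(\nu)}\|w-w'\|_{L^1(\nu)}\le c_p\,\theta\,\|v\|_{L^2(\nu)}\|w-w'\|_{L^2(\nu)} .$$

Thus (N3) holds for small $\theta$, with $\|vu\|_D$ a suitable multiple of $\|v\|_{L^2(\nu)}$. A Rademacher sequence on $S$ shows that (N2) holds.

Next let $X=H_\varepsilon$, and identify $X^*$ with $\ell^2$. For $x\ne0$,

$$Jx=\kappa(x)x-\varepsilon\|x\|^{-2}q(x)(2^{-k}x_k)_k,\qquad\kappa=(1-\varepsilon\rho^2)^{-1/2},\qquad\rho(x)=\frac{q(x)}{|x|_2^2}.$$

Hence $J'(x)$ is the sum of $\kappa(x)$ times the identity and a compact operator. Fix $0<\tau<\min\{1,\eta/2\}$ and let $\{e_k\}$ be the standard basis. As $k\to\infty$,

$$\rho(u+\tau e_k)\to\frac{q(u)}{|u|_2^2+\tau^2},\qquad\rho(2u+\tau e_k)\to\frac{q(u)}{|u|_2^2+\tau^2/4}.$$

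Since $q(u)>0$, the point $y_0=u+\tau e_k$ satisfies $\gamma:=\kappa(y_0+u)-\kappa(y_0)>0$ for some large $k$. Then $K'(y_0)$ is the sum of $\gamma$ times the identity and a compact operator.

Choose a closed subspace $Z\subset\ker Ju$ of finite codimension on which that compact operator has norm at most $\gamma/4$. Let $D$ be a sufficiently small ball of $y_0+Z$ centered at $y_0$. On $D$ the derivative $K'$ is bounded, and $\langle v,K'(y)v\rangle\ge\gamma|v|_2^2/2$ for $v\in Z$. So (N1)–(N3) hold with $\|\cdot\|_D=(\gamma/2)^{1/2}|\cdot|_2$. □

The main step is to construct a monotone set that excludes an open set of anchors.

**Lemma 5.3** *Suppose that $X$ is uniformly smooth and has property (N), and let $u\ne0$. Then there are $\delta\in(0,1)$ and a bounded monotone set $M\subset X\times X^*$ such that:*

(i) *$\inf\{\langle z,a\rangle:(z,a)\in M\}>0$;*

(ii) *whenever $\|u'-u\|<\delta\|u\|$, $1-\delta<\beta<1$, and $y\in X$, some $(z,a)\in M$ satisfies*

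$$\langle y-z,\ \beta J(y+u')-Jy-a\rangle<0. \tag{5.2}$$

*Proof* By homogeneity we may assume that $\|u\|=1$.

*Step 1: a monotone mapping near $u$.* We have $K(ru)=Ju$ for all real $r$. Choose $0<\eta\le1/20$ such that

$$\|K(ry)-Ju\|\le\tfrac1{20}\qquad(\|y-u\|\le\eta,\ 0\le r\le1). \tag{5.3}$$

Take $D$ and $c$ from property (N). By Lemma 2.2, there are $L,d>0$ and a mapping $R\colon D\to D$ that is $L$-Lipschitz for $\|\cdot\|_D$ and satisfies $\|y-Ry\|_D\ge d$ on $D$. Put $\alpha=\min\{1,1/(cL)\}$ and

$$Bz=Kz+\alpha(Kz-KRz)-\tfrac12Ju\qquad(z\in D).$$

By (N3),

$$\langle y-z,By-Bz\rangle\ge(1+\alpha-\alpha cL)\|y-z\|_D^2\ge0,$$

so $B$ is monotone. By (5.3) and (N1),

$$\|Bz-\tfrac12Ju\|\le\tfrac3{20},\qquad\langle z,Bz\rangle\ge\tfrac12(1-\eta)-\tfrac3{20}(1+\eta)>\tfrac14. \tag{5.4}$$

*Step 2: points of $D$.* Fix $\sigma\in(0,1)$ with $c(2+L)\sigma\le\alpha/2$. For $y\in D$, put $z=y+\sigma(Ry-y)\in D$ and $m=\|y-Ry\|_D$. By (N3), we have $\langle y-z,Ky-Kz\rangle\le c\sigma^2m^2$ and

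$$\begin{aligned}
\langle y-z,Kz-KRz\rangle&=\sigma\langle y-Ry,Ky-KRy\rangle+\langle y-z,Kz-Ky\rangle+\langle y-z,KRy-KRz\rangle\\
&\ge\sigma m^2-c(1+L)\sigma^2m^2 .
\end{aligned}$$

Since $\langle y-z,Ju\rangle=0$, it follows that

$$\langle y-z,Ky-Bz\rangle\le\sigma m^2\bigl(c(2+L)\sigma-\alpha\bigr)\le-\tfrac12\alpha\sigma d^2. \tag{5.5}$$

*Step 3: points near the convex hull of $D$ and the origin.* This hull is $D'=\{ry:y\in D,\ 0\le r\le1\}$. The mapping $K$ is uniformly continuous on bounded sets and $B$ is bounded. Hence there is $\tau\in(0,1)$, independent of $y\in D$, such that the point $z$ in (5.5) satisfies

$$\langle ry-z,K(ry)-Bz\rangle\le-\tfrac14\alpha\sigma d^2\qquad(1-\tau\le r\le1).$$

For $0\le r\le1-\tau$ we use $z=y$ instead. By (5.3) and (5.4), we have $\|K(ry)-By-\frac12Ju\|\le1/5$, and therefore

$$\langle ry-y,K(ry)-By\rangle\le-\tau\bigl(\tfrac12(1-\eta)-\tfrac15(1+\eta)\bigr)\le-\tfrac\tau4 .$$

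Thus $\inf_{z\in D}\langle y-z,Ky-Bz\rangle$ is bounded above on $D'$ by a negative constant. By the uniform continuity of $J$ on bounded sets, we can choose $\delta\in(0,1)$ with the following property. If $u'$ and $\beta$ are as in (ii) and $\operatorname{dist}(y,D')\le2\delta$, then (5.2) holds for some pair $(z,Bz)$ with $z\in D$.

*Step 4: all other points.* The set $W=\{y:\operatorname{dist}(y,D')\le\delta\}$ is closed and convex, and it lies in the ball of radius $3$. Define

$$M=\{(z,Bz):z\in D\}\cup\{(z,40\delta^{-1}\xi):z\in W,\ \xi\in N_W(z),\ \|\xi\|=1\}.$$

For $z$ and $\xi$ as in the second set and any $z'\in D'$, we have $\langle z-z',\xi\rangle\ge\delta$, because $W$ contains the ball of radius $\delta$ about $z'$. Taking $z'=0$ and using (5.4), we get (i). Taking $z'\in D$, we get

$$\langle z-z',40\delta^{-1}\xi-Bz'\rangle\ge40-6>0.$$

Each of the two parts of $M$ is monotone, so $M$ is monotone. It is clearly bounded.

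It remains to prove (5.2) when $\operatorname{dist}(y,D')>2\delta$. Put $z=P_Wy$ and $\xi=J(y-z)/\|y-z\|$. Then $\xi\in N_W(z)$ and $\|y-z\|\ge\delta$. Since $\|z\|\le3$ and $\|u'\|\le2$,

$$\begin{aligned}
\langle y-z,\beta J(y+u')-Jy\rangle&\le(\|y\|+3)(\|y\|+2)-\|y\|^2+3\|y\|\\
&\le8\|y-z\|+30\\
&<40\delta^{-1}\|y-z\|=\langle y-z,40\delta^{-1}\xi\rangle .
\end{aligned}$$

This completes the proof. □

*The proof of Theorem 5.1* Since $X$ is separable, countably many of the open balls $\{u':\|u'-u\|<\delta\|u\|\}$ given by Lemmas 5.2 and 5.3 cover $X\setminus\{0\}$. List them as $U_1,U_2,\dots$ so that each occurs infinitely often. Let $M_j$ and $\delta_j$ be the corresponding sets and numbers, and put

$$M_{j,n}=\{(s_nz,\ s_n\lambda_n^{-1}a):(z,a)\in M_j\}.$$

Each $M_{j,n}$ is bounded and monotone, and the pairing $\langle z,a\rangle$ has a positive infimum on it. For fixed $j$, these sets shrink to $(0,0)$ as $n\to\infty$.

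Let $C$ and $C^*$ be the closed unit balls of $X$ and $X^*$. We choose $n_1<n_2<\cdots$ inductively so that $\beta_{n_j}>1-\delta_j$, $M_{j,n_j}\subset C\times C^*$, and $\bigcup_{i\le j}M_{i,n_i}$ is monotone. To see that this is possible, note that the union of the sets already chosen is bounded and that the pairing has a positive infimum on it. For $(z,a)$ in that union and $(z',a')\in M_{j,n}$, the difference

$$\langle z-z',a-a'\rangle-\langle z,a\rangle$$

tends to $0$ uniformly as $n\to\infty$. So every sufficiently large $n$ can serve as $n_j$.

The set $M=\{(0,0)\}\cup\bigcup_jM_{j,n_j}$ is monotone. Let $A_0$ be a maximal monotone extension of $M$, and define

$$A=(A_0^{-1}+N_{C^*})^{-1}+N_C .$$

By Lemma 2.1(ii) and (iii), applied in $X^*$, the first summand is maximal monotone with domain $X$. Hence $A$ is maximal monotone and $\mathrm D(A)=C$. Its graph contains $M$, because $M\subset C\times C^*$.

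Let $u\in U_j$ and $n=n_j$. Suppose that (1.2) has a solution, and write the corresponding solution of (2.2) as $s_ny$. Then

$$s_n\lambda_n^{-1}\bigl(\beta_nJ(y+u)-Jy\bigr)\in A(s_ny).$$

Since $A$ is monotone and contains $M_{j,n}$, this contradicts (5.2). Every $u\ne0$ belongs to $U_j$ for infinitely many $j$, so (ii) holds.

Finally, $0\in A0$. Any zero $u$ of $A$ solves (1.2) with anchor $u$ for every $n$, so (ii) shows that $A^{-1}0=\{0\}$. □

Taking $\lambda_n=1$ and restricting $Q_1$ to the unit ball, we obtain the following.

**Corollary 5.4** *Let $X$ and $\{\beta_n\}$ be as in Theorem 5.1, and let $C$ be the closed unit ball. There is a mapping $T\colon C\to C$ of firmly nonexpansive type such that, for every $u\in C\setminus\{0\}$, the mapping $(1-\beta_n)u+\beta_nT$ has no fixed point for infinitely many $n$.*

## 6 Convex minimization and variational inequalities

In this section $X$ is uniformly convex and uniformly smooth.

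We begin with convex minimization. Let $\Gamma$ be the class of proper lower semicontinuous convex functions on $X$ that attain their infimum. Let $f\in\Gamma$, $A=\partial f$, and $F=\operatorname{argmin}f$. If $y_n$ is a global minimizer of

$$\frac{2\lambda_n}{1-\beta_n}\,(f-\min f)+\phi_{\beta_n}, \tag{6.1}$$

then the first-order condition at $y_n$ is (2.2). Hence $x_n=(1-\beta_n)u+\beta_ny_n$ solves (1.2). We call such a point a *variational solution*.

Suppose that $y_n$ exists for every $n$. By Lemma 2.3, the minimum of (6.1) is at most $\inf_F\phi(u,\cdot)$. The same lemma then shows that $\{y_n\}$ is bounded and that

$$x_n-y_n\to0,\qquad f(y_n)\to\min f,\qquad\limsup_n\phi(u,y_n)\le\inf_F\phi(u,\cdot). \tag{6.2}$$

The limits below minimize $\phi$ in its second variable. They are thus right Bregman projections in the sense of [15].

**Theorem 6.1** *For $u\in X$, the following are equivalent:*

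(i) *$\psi_u$ is weakly sequentially continuous;*

(ii) *for every $f\in\Gamma$, variational solutions exist for all $n$, and every sequence $\{x_n\}$ of them is relatively compact.*

*In this case, every cluster point of $\{x_n\}$ minimizes $\phi(u,\cdot)$ over $\operatorname{argmin}f$.*

*Proof* Suppose (i). By (2.3), the function (6.1) is coercive and weakly sequentially lower semicontinuous, so it has a minimizer $y_n$. Suppose that $y_n\rightharpoonup y$ along a subsequence. By (6.2), we have $y\in F$ and $\limsup\phi(u,y_n)\le\phi(u,y)$. Since $\psi_u(y_n)\to\psi_u(y)$ along the subsequence, $\limsup\|y_n\|\le\|y\|$ there. So the subsequence converges strongly, and (6.2) shows that $y$ minimizes $\phi(u,\cdot)$ over $F$.

Suppose that (i) fails, and take $y$, $c$, and $w_k$ from Lemma 4.2. Let $Z$ be the closed span of $\{w_k\}$, and let $\{\xi_i\}$ be unit functionals separating the points of $Z$. Define $f(z)=\sum_i2^{-i}|\langle z-y,\xi_i\rangle|$ on $y+Z$, and $f=\infty$ elsewhere. Then $f\in\Gamma$, $F=\{y\}$, and $f(y+w_k)\to0$.

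Testing (6.1) at $y+w_k$ and letting $k\to\infty$, we see that any minimizer $y_n$ satisfies $\phi_{\beta_n}(y_n)\le\phi(u,y)-2c$. If (ii) held, then by (6.2) a subsequence of $\{y_n\}$ would converge strongly to $y$. This contradicts Lemma 2.3. □

The next result needs no weak continuity for its existence statement. It shows that the operator in Theorem 5.1 cannot be a subdifferential. The proof adapts the method used for farthest points by Asplund [16] and Lau [17].

**Theorem 6.2** *For every $f\in\Gamma$, there is a dense $G_\delta$ set $U\subset X$ such that the following hold for all $u\in U$:*

(i) *$\phi(u,\cdot)$ has a unique minimizer $z_u$ over $F=\operatorname{argmin}f$, and (1.2) has exactly one variational solution $x_n$ for each $n$;*

(ii) *$x_n\to z_u$, provided that either $J$ is weakly sequentially continuous or $\operatorname{dist}(z_k,F)\to0$ for every bounded minimizing sequence $\{z_k\}$ of $f$.*

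*Proof* Define

$$\Psi_0(u)=\sup_{y\in F}\{2\langle u,Jy\rangle-\|y\|^2\},\qquad
\Psi_n(u)=\sup_{y\in X}\{\beta_n\|y+s_nu\|^2-\|y\|^2-2\lambda_nf(y)\}.$$

The maximizers for $\Psi_0(u)$ are the minimizers of $\phi(u,\cdot)$ over $F$, and those for $\Psi_n(u)$ are the minimizers of (6.1). All these functions are finite, convex, and lower semicontinuous, hence continuous. A continuous convex function on a reflexive space is Fréchet differentiable on a dense $G_\delta$ set [18]. Let $U$ be a dense $G_\delta$ set on which all of them are Fréchet differentiable.

Let $u\in U$ and $n\ge1$, and let $\{z_k\}$ be a maximizing sequence for $\Psi_n(u)$. Put $\xi_k=2\beta_ns_nJ(z_k+s_nu)$. By the convexity of $\|\cdot\|^2$, there are $\varepsilon_k\to0$ such that

$$\Psi_n(u+v)\ge\Psi_n(u)+\langle v,\xi_k\rangle-\varepsilon_k\qquad(v\in X).$$

Taking the supremum over $\|v\|=\tau$ gives $\|\xi_k-\Psi_n'(u)\|\le\varepsilon_k/\tau+\omega(\tau)$, where $\omega(\tau)\to0$ as $\tau\to0$. Hence $\xi_k\to\Psi_n'(u)$.

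Since $J^{-1}$ is continuous, all maximizing sequences converge strongly to one point. By upper semicontinuity, that point is the unique maximizer. The same argument, with $\xi_k=2Jz_k$, shows that every minimizing sequence of $\phi(u,\cdot)$ in $F$ converges to a unique minimizer $z_u$. This proves (i).

If $J$ is weakly sequentially continuous, then (ii) follows from Theorem 6.1. Under the other assumption, (6.2) gives $y_n-P_Fy_n\to0$. Since $\phi(u,\cdot)$ is uniformly continuous on bounded sets, (6.2) also shows that $\{P_Fy_n\}$ is a minimizing sequence for it in $F$. Hence $P_Fy_n\to z_u$, and so $x_n\to z_u$. □

We conclude with variational inequalities. If the operator may depend on the anchor, then solvability can fail for all parameters at once.

**Theorem 6.3** *Let $X=L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, and let $u\in X\setminus\{0\}$. There are a nonempty bounded closed convex set $D$ and a continuous monotone mapping $B\colon D\to X^*$ such that, for $A=B+N_D$, equation (2.1) has no solution for any $\beta\in(0,1)$ and $\lambda>0$.*

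*Proof* Put $j(r)=|r|^{p-1}\operatorname{sgn}r$. For $\pi=(a,b,s)\in(0,\infty)^3$, let $\gamma_\pi(r)=bj(r+s)-aj(r)$. The ratio $|r+s|/|r|$ takes every positive value, and $p\ne2$. So there is a nondegenerate compact interval $I_\pi$ on which $\gamma_\pi'$ is continuous and positive.

Let $D_\pi$ be the set of functions in $L^2[0,1]$ with values in $I_\pi$, and take $R_\pi\colon D_\pi\to D_\pi$ from Lemma 2.2. For a small $\alpha_\pi>0$, the mapping

$$B_\pi w=\gamma_\pi(w)+\alpha_\pi(w-R_\pi w)$$

is monotone and Lipschitz in $L^2$, and bounded in $L^\infty$. As $\pi'\to\pi$, we have $\gamma_{\pi'}\to\gamma_\pi$ uniformly on $I_\pi$. Since $\|w-R_\pi w\|_2$ is bounded away from $0$, there is an open neighborhood $O_\pi$ of $\pi$ such that

$$\int_0^1(w-R_\pi w)\bigl(B_\pi w-\gamma_{\pi'}(w)\bigr)>0\qquad(w\in D_\pi,\ \pi'\in O_\pi). \tag{6.3}$$

Choose $\pi_1,\pi_2,\dots$ so that the sets $O_{\pi_k}$ cover $(0,\infty)^3$. Let $c_k$ bound both $D_{\pi_k}$ and $B_{\pi_k}(D_{\pi_k})$ in $L^\infty$.

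Let $\nu$ have density $|u|^p$, and put $p'=p/(p-1)$. Choose disjoint sets $S_k\subset\{u\ne0\}$ of positive measure such that

$$\sum_k\nu(S_k)<\nu([0,1]),\qquad\sum_k(c_k^p+c_k^{p'})\nu(S_k)<\infty .$$

Identify each atomless probability space $(S_k,\nu/\nu(S_k))$ with $[0,1]$. Let $D$ consist of the products $wu$ such that $w|_{S_k}\in D_{\pi_k}$ for all $k$ and $w=1$ outside $\bigcup_kS_k$. Define

$$B(wu)=j(u)\sum_k1_{S_k}\,B_{\pi_k}(w|_{S_k}).$$

The set $D$ is bounded, closed, and convex. Since $\langle vu,g\,j(u)\rangle=\int vg\,d\nu$, the mapping $B$ is monotone. It is continuous by dominated convergence. So $A$ is maximal monotone by Lemma 2.1(iv).

Suppose that $y=wu\in D$ satisfies (2.2). Both $y$ and $y+su$ are nonzero, and

$$\lambda^{-1}\bigl(\beta J(y+su)-Jy\bigr)=\gamma_{\pi'}(w)j(u),\qquad
\pi'=\bigl(\lambda^{-1}\|y\|^{2-p},\ \lambda^{-1}\beta\|y+su\|^{2-p},\ s\bigr).$$

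Hence $\langle y-z,By-\gamma_{\pi'}(w)j(u)\rangle\le0$ for all $z\in D$. Choose $k$ with $\pi'\in O_{\pi_k}$, and obtain $z$ from $y$ by replacing $w|_{S_k}$ with $R_{\pi_k}(w|_{S_k})$. This contradicts (6.3). □

The anchor in Theorem 6.3 need not lie in $D$. However, each resolvent of $A$ is a self-mapping of firmly nonexpansive type of any closed ball containing $u$ and $D$. For that mapping, (1.1) has no solution for any $\beta\in(0,1)$.
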